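# INFEASIBLE FULL NT-STEP METHODS FOR CIRCULAR OPTIMIZATION THAT JUMP ALONG THE CENTRAL PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider circular optimization over any number $N$ of cones, assuming an optimal pair with zero duality gap and a known bound on its size. The method of Kheirfam and Wang needs $O(NL)$ iterations, where $L$ is logarithmic in $1/\epsilon$. We give two methods, in exact real arithmetic, whose iterations solve one Nesterov-Todd system with $2N+1$ right-hand sides. The first needs $O(N^3\log L\log(NL))$ iterations in the worst case, whatever the dimensions of the cones. It also computes centerpoints in $\mathbb R^{2N}$, at a cost that is not polynomial in $N$. The second has polynomial cost and needs $O(N^3\log(2N/\gamma)\,S\log^2L)$ iterations, where $S$ is the least number of segments of a polygonal path in the $\gamma$-wide neighborhood of the infeasible central path. On an example with two cones, it needs exponentially fewer than $S$ iterations.

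*Mathematics Subject Classification.* 90C51, 90C60.

*Key words and phrases.* Circular optimization, infeasible interior-point methods, doubly logarithmic complexity, straight line complexity.

## 1. Introduction

Circular optimization (CO) asks for the minimum of a linear function over an affine section of a product $Q=Q_1\times\cdots\times Q_N\subseteq\mathbb R^n$ of circular cones
$$Q_j=\{(x_0^j;\bar x^j)\in\mathbb R^{n_j}:\ x_0^j\ge\cot(\theta_j)\|\bar x^j\|\},\qquad 0<\theta_j<\pi/2 .$$
Let $I_\theta$ be block diagonal with blocks $\mathrm{diag}(1,\cot(\theta_j)I)$. The cone $Q$ is self-dual for the inner product $\langle x,s\rangle=x^TI_\theta^2s$, whose norm we denote by $\|\cdot\|_\theta$. For $A\in\mathbb R^{m\times n}$ of rank $m$ and $\mathcal A=AI_\theta^2$, the primal and dual problems are
$$\min\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\in Q\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=c,\ s\in Q\}.\tag{D}$$
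Let $e$ have blocks $(1;0)$, and let $\preceq$ be the order defined by $Q$. As in [9], we assume that there are optimal solutions and a known $\xi>0$ with
$$\langle x^*,s^*\rangle=0,\qquad x^*+s^*\preceq\xi e.\tag{1}$$
An $\epsilon$-solution is a triple $(x,y,s)$ with $x,s\in Q$ for which $2\langle x,s\rangle$ and the norms of both residuals are at most $\epsilon$. We put $r_p^0=b-\xi\mathcal Ae$, $r_d^0=c-\xi e$ and
$$\Lambda=\max\{2N\xi^2,\|r_p^0\|,\|r_d^0\|\},\qquad L=2+\log(N\Lambda/\epsilon),\qquad 0<\epsilon<\Lambda .$$

Infeasible interior-point methods with full steps were introduced by Roos [17] for linear optimization (LO), and extended to second-order cones by Zangiabadi, Gu and Roos [23]. Roos [18] later removed the centering steps. Kheirfam and Wang [9, Theorem 4.8] carried this version over to CO and proved the bound $20N\log(\Lambda/\epsilon)$. Self-dual embedding [10] lowers the factor $N$ to $\sqrt N$. The recent barrier of Song and Zhang [19] for semidefinite constraints gives the factor $\sqrt m$, up to logarithms. All these bounds are linear in $\log(1/\epsilon)$.

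Better dependence on $\epsilon$ is known in restricted settings. Ye [22] obtained a doubly logarithmic bound for a quadratic objective and one ball constraint. Renegar's bound [16] is general, but exponential in the number of variables. Mohammad-Nezhad and Terlaky [11] proved local quadratic convergence over second-order cones under nondegeneracy. For LO, Vavasis and Ye [21] and Monteiro and Tsuchiya [12] gave bounds involving a condition number of $A$, with no dependence and doubly logarithmic dependence on $\epsilon$, respectively. Allamigeon et al. [2] gave a method for LO that is within a polynomial factor of the best polygonal path in the wide neighborhood. Such paths may need exponentially many segments [1].

In this paper we prove two bounds under assumption (1) alone. An iteration solves one Nesterov-Todd (NT) system with $2N+1$ right-hand sides, and arithmetic is exact.

- Algorithm 1 needs $O(N^3\log L\log(NL))$ iterations. This is polynomial in $N$ and $\log\log(\Lambda/\epsilon)$, and independent of $m$, $n$ and the angles. Between iterations the algorithm computes centerpoints of sets of up to $(NL)^{O(N)}$ points. The bound therefore counts all linear systems, but it is not a polynomial bound on running time.
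- Algorithm 2 has polynomial cost. It needs at most $O(N^3\log(2N/\gamma)\log^2L)$ iterations per segment of the best polygonal path in the $\gamma$-wide neighborhood of Definition 3.3. This is a counterpart of [2] for CO, with a larger factor that is again independent of $m$ and $n$.

We know of no published bound of either kind for CO. The first is below $\sqrt NL$ once $L$ exceeds a constant times $N^{5/2}\log^2(2N)$. It stays polynomial when $\log\xi$ is exponential in $N$, as happens for the constraints $x_1\ge2$, $x_{j+1}\ge x_j^2$. For small $L$ we claim no gain. Alternating our iterations with those of an earlier method attains the smaller count, up to a factor of two.

Both algorithms rest on a reduction of CO to a monotone equation in $2N$ unknowns. Several ingredients come from earlier work. Permenter [14] also iterates on the scaling point, rather than on a feasible pair. Our Newton estimates follow Nemirovski's analysis of convex-concave functions [13], and our local procedure plays the role of the ball oracle in [5]. The use of singular values to separate the straight parts of a path is related to [2, 12], and the logarithmic view of the path comes from [1]. Cutting at centerpoints is studied in [4], and a similar count of grid points is used in [6].

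Section 2 collects the algebra that we need. Section 3 describes the perturbed problems and the algorithms. Section 4 contains the analysis, with the main theorem in subsection 4.3. Section 5 concludes.

## 2. Euclidean Jordan algebra

We recall some facts from [3, 9], first for one cone. The product $x\circ s=(\langle x,s\rangle;\,x_0\bar s+s_0\bar x)$ defines a Euclidean Jordan algebra with identity $e$, whose cone of squares is the circular cone. The eigenvalues and the inverse of $x$ are
$$\lambda_{\max}(x),\lambda_{\min}(x)=x_0\pm\cot(\theta)\|\bar x\|,\qquad x^{-1}=\frac{(x_0;-\bar x)}{\lambda_{\max}(x)\lambda_{\min}(x)} .$$
Both eigenvalues are monotone for $\preceq$, and $\mathrm{tr}(x\circ s)=2\langle x,s\rangle$. A point $x$ is interior to the cone if and only if $x_0>0$ and $\|x\|_\theta^2<2x_0^2$. With $P$ the quadratic representation, the usual centrality condition $\lambda_{\min}(P(x^{1/2})s)\ge\mu$ is equivalent to $s\succeq\mu x^{-1}$.

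For $N$ cones the operations act blockwise, and $\langle e,e\rangle=N$. We put $d=2N$ and call
$$z=(x_0^1,\dots,x_0^N;\ s_0^1,\dots,s_0^N)\in\mathbb R^d$$
the *head vector* of $(x,s)$. On $\mathbb R^d$, the norm $\|\cdot\|$ is Euclidean. Products, quotients, absolute values, $\exp$ and $\log$ of vectors are taken componentwise.

**Lemma 2.1.** *Let $x,s\in\mathrm{int}\,Q$ with $s\succeq\mu x^{-1}$ and $\mu>0$, and let $x',s'\in Q$. Then the head vectors $z,z'$ of the two pairs satisfy*
$$\langle x',s\rangle+\langle x,s'\rangle\ge\frac\mu2\sum_{i=1}^d\frac{z_i'}{z_i}.$$

**Proof.** In each block, the Cauchy-Schwarz inequality gives $\langle x',s\rangle\ge x_0'\lambda_{\min}(s)$ and $\langle x,s'\rangle\ge s_0'\lambda_{\min}(x)$. Monotonicity of the eigenvalues gives $\lambda_{\min}(s)\ge\mu/\lambda_{\max}(x)\ge\mu/(2x_0)$ and $\lambda_{\min}(x)\ge\mu/\lambda_{\max}(s)\ge\mu/(2s_0)$. Summing over the blocks proves the claim. $\square$

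## 3. Two infeasible algorithms

We divide $b$ and $c$ by $\xi$, and multiply the final triple by $\xi$. Thus we may take $\xi=1$ until Theorem 4.9. The numbers $\Lambda$, $L$ and $T:=\lceil\log_2(2\Lambda/\epsilon)\rceil$ keep their original values.

### 3.1. The perturbed problems

For $0<\nu\le1$, the perturbed problems of [9] have the linear constraints
$$b-\mathcal Ax=\nu r_p^0,\qquad c-A^Ty-s=\nu r_d^0.\tag{2}$$
We call $(x,s)$ *$\nu$-feasible* if (2) holds for some $y$ and $x,s\in Q$. Since $\ker\mathcal A$ is orthogonal to the range of $A^T$, any two solutions of (2) satisfy
$$\langle x',s\rangle+\langle x,s'\rangle=\langle x,s\rangle+\langle x',s'\rangle.\tag{3}$$
The pair $(\hat x,\hat s)=(1-\nu)(x^*,s^*)+\nu(e,e)$ is $\nu$-feasible and interior. Hence there is a unique interior $\nu$-feasible pair with $x\circ s=\nu e$; see [7]. We call it the $\nu$-center and denote its head vector by $z(\nu)$. The centers form the infeasible central path, which starts at $(e,e)$.

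**Lemma 3.1.** *We have $z(\nu)\in[\nu/d,d]^d$ and $\|\log z(\nu/2)-\log z(\nu)\|_\infty\le\log(6d)$.*

**Proof.** Let $(x,s)$ be the $\nu$-center. By (1), $\langle\hat x,\hat s\rangle\le N\nu$, so (3) gives
$$\langle x,\hat s\rangle+\langle\hat x,s\rangle\le d\nu .$$
Since $\hat x,\hat s\succeq\nu e$, we get $\sum_iz_i(\nu)\le d$. The lower bound follows because $s=\nu x^{-1}$ implies $x_0^js_0^j\ge\nu$.

Since $\hat x\succeq x^*$ and $\hat s\succeq s^*$, we also get $\langle x,s^*\rangle+\langle x^*,s\rangle\le d\nu$. Thus the $\nu/2$-feasible pair $\frac12(x+x^*,s+s^*)$ has inner product at most $3N\nu/4$. Applying (3) to this pair and the $\nu/2$-center $(x',s')$ gives $\langle x',s\rangle+\langle x,s'\rangle\le5d\nu/4$. Now apply Lemma 2.1 in both directions. $\square$

Fix $0<\gamma<1$, and put
$$D=\log(6d/\gamma^2),\qquad w(\ell)=\log z(2^{-\ell}),\quad \ell=0,\dots,T.$$
The next two quantities appear only in the analysis. The algorithms do not need them.

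**Definition 3.2.** $K$ is the least number for which there are integers $0=\ell_0<\dots<\ell_K=T$ such that, on the integers of each $[\ell_{k-1},\ell_k]$, the function $w$ is within $D$ of an affine function in the norm $\|\cdot\|_\infty$.

**Definition 3.3.** The *$\gamma$-wide neighborhood* consists of all $(x,s,\nu)$ such that $(x,s)$ is interior and $\nu$-feasible, and
$$s\succeq\gamma\nu x^{-1},\qquad\langle x,s\rangle\le N\nu/\gamma .$$
$S$ is the least number of segments of a polygonal path in this set along which $\nu$ is nonincreasing and goes from $1$ to at most $2^{-T}$.

Any method that reaches this value of $\nu$ along such a path needs at least $S$ steps, whatever its search directions.

### 3.2. NT steps from axial points

For $f\in\mathbb R^N$ and $u\in\mathbb R^n$, let $fu$ have blocks $f_ju^j$. Given $z=(\alpha;\beta)>0$ in $\mathbb R^d$, the interior pair $(\alpha e,\beta e)$ has NT-scaling point $\sqrt{\alpha/\beta}\,e$. We take the full NT step from this pair that reaches (2) and keeps $\alpha\beta e$ as the target for $x\circ s$. Its complementarity equation is $\beta\Delta x+\alpha\Delta s=0$. The step therefore ends at the solution of (2) of the form
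$$x=\alpha p,\qquad s=\beta q,\qquad p=e+u,\qquad q=e-u.\tag{4}$$
This pair need not lie in $Q\times Q$.

Substituting $x=2\alpha e-(\alpha/\beta)s$ in (2) gives a system for $y$ with the positive definite matrix $\mathcal A(\alpha/\beta)A^T$. Hence $u$ is a well-defined smooth function of $z$. For $j=1,\dots,N$, define
$$F_j(z)=\beta_j(2-\|p^j\|_\theta^2),\qquad F_{N+j}(z)=\alpha_j(2-\|q^j\|_\theta^2),\qquad H(z)=F(z)-\nu/z .$$

An **iteration** is one evaluation of $H$ and its Jacobian. It requires one factorization of the above matrix, one solve for $y$, and $d$ solves for the partial derivatives of $y$. We call $z$ *acceptable* for $\nu$ if $\nu/2\le z_iF_i(z)\le2\nu$ for all $i$.

**Lemma 3.4.** *We have $H(z(\nu))=0$. If $z$ is acceptable, then the pair (4) is $\nu$-feasible and $\langle x,s\rangle\le2N\nu$.*

**Proof.** Since $p+q=2e$, in each block
$$4-\|p\|_\theta^2-\|q\|_\theta^2=2\langle p,q\rangle.\tag{5}$$
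At the center, $x_0\bar s+s_0\bar x=0$ in each block. So the center has the form (4), with $z=z(\nu)$ and $u_0^j=0$. Then $\|p^j\|_\theta=\|q^j\|_\theta$, and (5) gives $z_iF_i=\nu$.

Let $z$ be acceptable. In each block $\|2e-p\|_\theta^2<2$, so $\|p\|_\theta^2<4p_0-2\le2p_0^2$. Hence $p\in\mathrm{int}\,Q$, and likewise $q\in\mathrm{int}\,Q$. Finally, (5) gives $2\langle x,s\rangle=z^TF(z)\le2d\nu$. $\square$

### 3.3. The algorithms

We use the constants $r=10^{-6}$ and $\eta=r/(4\sqrt d)$, and the boxes
$$Z_\nu=[\nu/(2d),\,d]^d,\qquad X_\nu=\{z:\ z(\nu)/(1+\eta)\le z\le z(\nu)\}\subseteq Z_\nu .$$
Given a trial point $\tilde z\in Z_\nu$, define, for $t>0$ and $h$ in the ball $B=\{h\in\mathbb R^d:\|h\|\le1/100\}$,
$$G(h)=\tilde z\,H(\tilde z+\tilde zh),\qquad G_t(h)=G(h)/t+h,\qquad J_t(h)=G_t'(h).$$
Lemma 4.1 will show that $k^TG'(h)k\ge0$. Thus $\|k\|_{h,t}=(k^TJ_t(h)k)^{1/2}$ is a norm, and we denote its dual by $\|\cdot\|_{h,t}^*$. Our proximity measures are
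$$\delta(h,t)=\|G_t(h)\|_{h,t}^*,\qquad\rho(h,t)=\delta(h,t)+\|J_t(h)^{-1}h\|_{h,t}.$$
The procedure in Fig. 1 returns either an acceptable point or a cut separating $\tilde z$ from $X_\nu$.

> **Procedure Local$(\nu,\tilde z)$**
>
> 1. Set $h:=0$ and $t:=\max\{\nu,\,100\|G(0)\|/r\}$.
> 2. While $\|h\|<r$ and $t>\nu$: set $t:=\max\{\nu,\,\rho(h,t)^{1/4}t\}$, and then $h:=h-J_t(h)^{-1}G_t(h)$.
> 3. While $\|G_t(h)\|>r/10$: set $h:=h-J_t(h)^{-1}G_t(h)$.
> 4. If $t=\nu$, return the point $\tilde z+\tilde zh$. Otherwise return the cut $a=(G(h)-\eta|G(h)|)/\tilde z$.

*Fig. 1: The local procedure*

The first algorithm uses the centerpoint theorem [15]. Every nonempty finite set $\Gamma\subset\mathbb R^d$ has a *centerpoint* $\tilde z\in\mathrm{conv}\,\Gamma$: each closed halfspace containing $\tilde z$ contains at least $|\Gamma|/(d+1)$ points of $\Gamma$. Such a point can be found by a finite linear program, as a common point of the convex hulls of all subsets with more than $d|\Gamma|/(d+1)$ elements.

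> **Algorithm 1**
>
> 1. Set $\nu:=2^{-T}$ and $\Gamma:=Z_\nu\cap\{d(1+\eta)^{-k}:k=0,1,\dots\}^d$.
> 2. Choose a centerpoint $\tilde z$ of $\Gamma$ and call Local$(\nu,\tilde z)$.
> 3. If it returns a point, output the corresponding triple $(x,y,s)$ from (4).
> 4. If it returns a cut $a$, set $\Gamma:=\{z\in\Gamma:a^T(z-\tilde z)<0\}$ and go to step 2.

*Fig. 2: Algorithm 1*

The second algorithm uses Vaidya's cutting-plane method [20], which has the following property. Given $R>R'>0$, it makes $O(d\log(dR/R'))$ queries in $\mathbb R^d$ and performs $O(d^4\log(dR/R'))$ operations. If every query $\zeta$ is answered by a nonzero vector $a$, then at the end no ball of radius $R'$ in $[-R,R]^d$ lies in all the halfspaces $\{\zeta':a^T(\zeta'-\zeta)\le0\}$.

For a level $\ell$ and a guess $\hat w\in\mathbb R^d$, the routine **Search$(\ell,\hat w)$** sets $\nu=2^{-\ell}$. It runs Vaidya's method in the variables $\zeta=z/\exp(\hat w)$, with $R=\exp(7D)$ and $R'=\eta/(4R)$. A query with $z\notin Z_\nu$ is answered by a violated bound of $Z_\nu$. Any other query is passed to Local, whose cut $a$ becomes $a\exp(\hat w)$ in these variables. Search *succeeds* as soon as Local returns a point $z$, and it then stores $W_\ell:=\log z$. If Vaidya's method ends first, Search *fails*.

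> **Algorithm 2** (parameter $\gamma$)
>
> Set $\ell:=0$ and $W_0:=0$. While $\ell<T$, perform the following phase.
>
> 1. Set $\ell^-:=\ell$ and $\ell^+:=T+1$. Call Search$(\ell+1,W_\ell)$ and set $\ell:=\ell+1$.
> 2. While $\ell^+>\ell+1$: set $\ell':=\min\{2\ell-\ell^-,\lfloor(\ell+\ell^+)/2\rfloor\}$ and call
> $$\text{Search}\Big(\ell',\ W_\ell+\frac{\ell'-\ell}{\ell-\ell^-}(W_\ell-W_{\ell^-})\Big).$$
> On success set $\ell:=\ell'$. On failure set $\ell^+:=\ell'$.
>
> Output the triple $(x,y,s)$ from (4) for $\nu=2^{-T}$ and $z=\exp(W_T)$.

*Fig. 3: Algorithm 2*

## 4. Analysis of the algorithms

Throughout this section $2^{-T}\le\nu\le1$, so $\log(d/\nu)=O(L)$. We first show that $H$ is monotone and that its first derivative controls its second, with absolute constants.

**Lemma 4.1.** *The maps $F$ and $H$ are monotone on the positive orthant. With $[k]=(k^TH'(z)k)^{1/2}$,*
$$|k'^TH''(z)[k,k]|\le2\|k'/z\|_\infty[k]^2+4\|k/z\|_\infty[k][k'].\tag{6}$$
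*If $z\in[\nu/(4d),2d]^d$, then $\|zH(z)\|\le(d/\nu)^{O(1)}$ and $[k]\le(d/\nu)^{O(1)}\|k/z\|$.*

**Proof.** Use the inner product $\langle u,v\rangle_z=\langle\alpha u,\beta v\rangle$ on $\mathbb R^n$. The orthogonal complement of $V=\{v:\mathcal A(\alpha v)=0\}$ is $V^\perp=\{v:\beta v\in\mathrm{range}\,A^T\}$.

Write $k=(\alpha f;\beta g)$ and $k'=(\alpha f';\beta g')$. Dots denote derivatives along the line $z+\lambda k$ at $\lambda=0$, and $u'$ is the derivative of $u$ along $k'$. Differentiating (2) and (4) gives
$$fp+\dot u\in V,\qquad gq-\dot u\in V^\perp,\qquad v_1:=2f\dot u+\ddot u\in V,\qquad v_2:=2g\dot u+\ddot u\in V^\perp.\tag{7}$$
Likewise $f'p+u'\in V$ and $g'q-u'\in V^\perp$. By (5) and (7),
$$\begin{aligned}k^TF'(z)k&=2\langle fp,gq\rangle_z-2\langle fp,\dot u\rangle_z+2\langle gq,\dot u\rangle_z\\&=2\langle fp+\dot u,\,gq-\dot u\rangle_z+2\|\dot u\|_z^2=2\|\dot u\|_z^2 .\end{aligned}$$
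Hence both maps are monotone, and $[k]^2=2\|\dot u\|_z^2+\nu\|k/z\|^2$.

Differentiating twice, we obtain
$$\begin{aligned}k'^TF''(z)[k,k]&=-2\langle(f'+g')\dot u,\dot u\rangle_z-2\langle f'p,v_2\rangle_z+2\langle g'q,v_1\rangle_z\\&=-2\langle(f'+g')\dot u,\dot u\rangle_z+2\langle u',v_1+v_2\rangle_z .\end{aligned}$$
Since $v_1$ and $v_2$ are orthogonal, $\|v_1+v_2\|_z=\|v_1-v_2\|_z\le4\|k/z\|_\infty\|\dot u\|_z$. The last expression is therefore at most
$$4\|k'/z\|_\infty\|\dot u\|_z^2+8\|k/z\|_\infty\|\dot u\|_z\|u'\|_z$$
in absolute value. The term $-\nu/z$ adds at most $2\nu\|k'/z\|_\infty\|k/z\|^2$. This proves (6).

Let $\mathcal P$ be the orthogonal projection onto $V$. Comparing (4) with the solution $(\hat x,\hat s)$ of (2), and using (7), we find
$$u=\mathcal P(e-\hat s/\beta)-(I-\mathcal P)(e-\hat x/\alpha),\qquad\dot u=\mathcal P(gq)-(I-\mathcal P)(fp).$$
Every block of $\hat x$ and $\hat s$ has norm at most $\sqrt2$. Thus $\|p\|_z$ and $\|q\|_z$ are at most $(d/\nu)^{O(1)}$ in the stated box, and both size bounds follow. $\square$

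We have $\|k\|\le\|k\|_{h,t}$ and $\|J_t^{-1}k\|_{h,t}^2=k^TJ_t^{-1}k$. Consequently
$$\|J_t(h)^{-1}k\|_{h,t}\le\|k\|_{h,t}^*\le\|k\|.\tag{8}$$

**Lemma 4.2.** *Let $h,h'\in B$, $t>0$ and $\Delta=\|h'-h\|_{h,t}$. Then*

*(a) $\|G_t''(h)[k,k']\|_{h,t}^*\le3\|k\|_{h,t}\|k'\|_{h,t}$;*

*(b) $(h'-h)^T(G_t(h')-G_t(h))\ge\Delta^2/2$.*

*If moreover $\Delta\le1/50$, then the norms at $h$ and $h'$ differ by a factor of at most $1.04$, and*

*(c) $\|G_t(h')-G_t(h)-J_t(h)(h'-h)\|_{h',t}^*\le2\Delta^2$;*

*(d) $\|(J_t(h')^{-1}-J_t(h)^{-1})k\|_{h,t}\le5\Delta\|k\|$.*

**Proof.** In this proof write $[k]^2=k^TG'(h)k$. Since $1+h_i\ge0.99$, (6) gives
$$|k'^TG''(h)[k,k]|\le1.02\,\big(2\|k'\|[k]^2+4\|k\|[k][k']\big).\tag{9}$$
Divide by $t$ and use $\|k\|_{h,t}^2=\|k\|^2+[k]^2/t$. The result is at most
$$2.04\,\|k\|_{h,t}^2\big(\|k'\|+[k']/\sqrt t\big)\le3\|k\|_{h,t}^2\|k'\|_{h,t}.$$
A symmetric bilinear form on a Euclidean space has the same norm as its quadratic form, so (a) follows.

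Let $k=h'-h$ and $\varphi(\lambda)=k^TG'(h+\lambda k)k$. As $\|k\|\le0.02$, (9) gives $|\varphi'|\le0.13\varphi$. Hence $\|k\|_{h+\lambda k,t}$ lies between $\Delta/1.07$ and $1.07\Delta$ for $0\le\lambda\le1$. Integration gives (b).

By (a), the logarithm of $\|k'\|_{h+\lambda k,t}^2$ has derivative at most $3.21\Delta$ in absolute value. For $\Delta\le1/50$, all norms along the segment therefore agree within a factor of $1.04$. Taylor's formula and (a) give (c), because $\frac32(1.07)^2(1.04)<2$.

Integrating (a) in the same way gives $\|(J_t(h')-J_t(h))k'\|_{h,t}^*\le4\Delta\|k'\|_{h,t}$. Now (d) follows from (8) and
$$J_t(h')^{-1}-J_t(h)^{-1}=J_t(h)^{-1}\big(J_t(h)-J_t(h')\big)J_t(h')^{-1}.\qquad\square$$

### 4.1. Correctness of the local procedure

**Lemma 4.3.** *After step 1 of Local and after each pass through step 2 or 3, we have $\|h\|\le10^{-4}$ and $\delta\le r/100$. A pass through step 2 starts with $\rho\le1.01r$ and ends with $\delta^+\le8\rho^{3/2}$. Step 3 makes $O(\log L)$ passes and moves $h$ by at most $r/50$ in total.*

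**Proof.** Initially $\delta\le r/100$ by (8). Suppose that a pass through step 2 starts with $\delta\le r/100$. Since $\|h\|<r$, (8) gives $\rho\le1.01r$. The new parameter is $t^+=\sigma t$, where $\sigma>0$ and $\rho^{1/4}\le\sigma\le1$. At the point $h$,
$$\sigma G_{t^+}=G_t-(1-\sigma)h,\qquad\sigma J_{t^+}=J_t-(1-\sigma)I .$$
Put $k=-J_t^{-1}(G_t-(1-\sigma)h)$, so that $\|k\|_{h,t}\le\rho$. The Newton step equals
$$h^+-h=k+\frac{1-\sigma}{\sigma}J_{t^+}^{-1}k .$$
Therefore
$$\|h^+-h\|_{h,t^+}\le\sigma^{-1/2}\rho+\sigma^{-1}\rho\le2\rho^{3/4}<7\cdot10^{-5}.$$
Lemma 4.2(c) gives $\delta^+\le8\rho^{3/2}\le r/100$.

In step 3, each Newton step has local norm at most $\delta$, so $\delta^+\le2\delta^2$. The total movement is at most $r/50$. Since $t\ge\nu$, Lemma 4.1 gives $\|G_t(h)\|\le(d/\nu)^{O(1)}\delta$. Hence $O(\log L)$ passes suffice. $\square$

**Lemma 4.4.** *If Local returns a point $z$, then $z$ is acceptable and $\|\log z-\log z(\nu)\|_\infty\le\log(6d)$. If it returns a cut $a$, then $a^T(z'-\tilde z)<0$ for all $z'\in X_\nu$.*

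**Proof.** Let $z=\tilde z+\tilde zh$ and $G=G(h)=t(G_t(h)-h)$ at termination.

If $t=\nu$, then $\|G\|\le\nu/100$. Since $z_iF_i(z)=\nu+(1+h_i)G_i$, the point is acceptable. Monotonicity of $F$ and Lemma 3.4 give
$$\frac\nu2\sum_i\frac{z_i(\nu)}{z_i}+\nu\sum_i\frac{z_i}{z_i(\nu)}\le F(z)^Tz(\nu)+F(z(\nu))^Tz\le3d\nu ,$$
which proves the first claim.

If $t>\nu$, then $\|h\|\ge0.9r$ and $\|G_t(h)\|\le\|h\|/9$. Thus $h^TG\le-\frac89t\|h\|^2$ and $0<\|G\|\le\frac{10}9t\|h\|$. It follows that
$$h^TG\le-\frac r2\|G\|\le-2\eta\|G\|_1 .$$
Monotonicity gives $H(z)^T(z(\nu)-z)\le0$, and hence
$$\sum_iG_i\frac{z_i(\nu)}{\tilde z_i}\le\sum_iG_i-2\eta\|G\|_1<\sum_iG_i-\eta\|G\|_1=a^T\tilde z .$$
For $z'\in X_\nu$ we have $0\le z(\nu)-z'\le\eta z'$. So $a^Tz'$ is at most the left-hand side. $\square$

### 4.2. Upper bound for the number of local iterations

We show that the zero of $G_t$ barely moves unless $t$ is near one of at most $d+2$ values. Step 2 crosses the gaps between these values superlinearly.

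**Lemma 4.5.** *Let the matrix $M$ satisfy $k^TMk\ge0$ for all $k$ and have no singular value in $(1/50,50)$. Let $\Pi$ be the orthogonal projection onto the span of its right singular vectors with singular value at most $1/50$. Then $\|(I+M)^{-1}-\Pi\|\le1/6$.*

**Proof.** Put $C=(I+M)^{-1}$ and $E=I-C=CM=MC$. Monotonicity of $M$ gives $\|C\|\le1$ and $\|Ek\|^2\le k^TEk$, and hence $\|E\|\le1$. The same holds for the transposes.

Since $\|E\Pi\|\le\|M\Pi\|\le1/50$, we get
$$\|E^T\Pi k\|^2\le(\Pi k)^TE\Pi k\le\|k\|^2/50 .$$
Also $\|(I-\Pi)Ck\|\le\|MCk\|/50\le\|k\|/50$. Finally, $C-\Pi=(I-\Pi)C-\Pi E$ and $1/50+1/\sqrt{50}<1/6$. $\square$

Suppose that step 2 makes at least two passes. Let $(h_i,t_i)$, $i=0,\dots,J$, be the values at the beginning of its passes, and put $\hat h=h_J$. We use the variable $\tau=-\log t$. Let $\Sigma$ consist of $\tau_0$, $\tau_J$ and the negative logarithms of the nonzero singular values of $G'(\hat h)$. Define
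$$\phi(\tau)=1+\mathrm{dist}(\tau,\Sigma).$$

**Lemma 4.6.** *For $t_J\le t\le t_0$, the map $G_t$ has a unique zero $h(t)$ in $B$. It satisfies $\|h(t)\|\le4r$ and*
$$\|h(t)-h\|_{h,t}\le2\delta(h,t)\quad\text{for all }h\in B.\tag{10}$$
*Moreover, $v=J_t(h(t))^{-1}h(t)$ satisfies $\|v\|_{h(t),t}\le\frac1{40}\exp(-\phi(\tau)/4)$.*

**Proof.** A variational inequality with a continuous map on a compact convex set has a solution [8]. So there is $h(t)\in B$ with $G_t(h(t))^T(h-h(t))\ge0$ for all $h\in B$. By Lemma 4.2(b),
$$\tfrac12\|h(t)-h\|_{h,t}^2\le(h-h(t))^TG_t(h),$$
which proves (10) and uniqueness.

With $\sigma=t_J/t\le1$, we have $G_t(\hat h)=\sigma G_{t_J}(\hat h)+(1-\sigma)\hat h$. Also $\|\cdot\|_{\hat h,t}^*\le\sigma^{-1/2}\|\cdot\|_{\hat h,t_J}^*$. Thus $\delta(\hat h,t)\le1.01r$, and (10) gives
$$\|h(t)-\hat h\|_{\hat h,t}\le3r,\qquad\|h(t)\|\le4r.\tag{11}$$
Hence $h(t)$ is interior to $B$ and is a zero of $G_t$. It is smooth in $t$ by the implicit function theorem.

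Differentiate $G(h)+th=0$ twice with respect to $\tau$. This gives $dh/d\tau=v$ and
$$\frac{dv}{d\tau}=(2J_t^{-1}-I)v-J_t^{-1}G_t''[v,v],$$
with all derivatives evaluated at $h(t)$. We have
$$\|v\|^2\le\|v\|_{h(t),t}^2=h(t)^Tv\le4r\|v\|.\tag{12}$$
By (8) and Lemma 4.2(a), the last term in $dv/d\tau$ has norm at most $12r\|v\|$. By (11) and Lemma 4.2(d), $\|J_t(h(t))^{-1}-J_t(\hat h)^{-1}\|\le15r$.

Let $[\tau',\tau'']$ be a maximal subinterval of $[\tau_0,\tau_J]$ on which $\phi\ge5$. Since $\exp(4)>50$, Lemma 4.5 applies there to $M=G'(\hat h)/t$, with a constant projection $\Pi$. For the reflection $U=2\Pi-I$ we obtain
$$\Big\|\frac{dv}{d\tau}-Uv\Big\|\le\Big(\frac13+42r\Big)\|v\|\le\frac12\|v\| .$$
Consequently $\psi=v^TUv$ satisfies
$$\frac{d\psi}{d\tau}\ge\|v\|^2\ge|\psi|,\qquad|\psi|\le1 .$$
If $\psi(\tau)>0$, then $\psi(\tau'')\ge\psi(\tau)\exp(\tau''-\tau)$. If $\psi(\tau)<0$, then $|\psi(\tau')|\ge|\psi(\tau)|\exp(\tau-\tau')$. In both cases $|\psi(\tau)|\le\exp(5-\phi(\tau))$.

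Suppose $\phi(\tau)\ge6$. The integral of $\|v\|^2$ over $[\tau,\tau+1]$ is then at most $\psi(\tau+1)-\psi(\tau)\le2\exp(6-\phi(\tau))$. As $\|dv/d\tau\|\le\frac32\|v\|$ on this interval,
$$\|v(\tau)\|^2\le\exp(10-\phi(\tau)).$$
This inequality is trivial when $\phi(\tau)<6$. Inserting it in (12) finishes the proof, since $2\sqrt r\exp(5/2)<1/40$. $\square$

**Lemma 4.7.** *For every $\tilde z\in Z_\nu$, Local terminates after $O(N\log L)$ iterations.*

**Proof.** By Lemma 4.3, it suffices to bound $J$. Note that $J$ is finite, since each pass either reaches $t=\nu$ or reduces $t$ by a constant factor. Write $\rho_i,\delta_i,\phi_i$ for the values at $(h_i,t_i)$. With $t=t_i$ and $h'=h(t_i)$,
$$J_t(h_i)^{-1}h_i=J_t(h_i)^{-1}(h_i-h')+\big(J_t(h_i)^{-1}-J_t(h')^{-1}\big)h'+v .$$
By (8) and Lemmas 4.2 and 4.6, the three terms have local norms at most $2\delta_i$, $40r\delta_i$ and $\frac{1.04}{40}\exp(-\phi_i/4)$. Therefore
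$$\rho_i\le4\delta_i+\tfrac12\exp(-\phi_i/4).\tag{13}$$

We claim that $\rho_i\le\exp(-\phi_i/4)$. This holds for $i=0$, because $\phi_0=1$. Assume it for some $i<J$. Since $t_{i+1}>\nu$, we have $\tau_{i+1}-\tau_i=\frac14\log(1/\rho_i)$. As $\phi$ is $1$-Lipschitz, $\phi_{i+1}\le\frac{17}4\log(1/\rho_i)$. Lemma 4.3 now gives
$$4\delta_{i+1}\le32\rho_i^{3/2}\le\tfrac12\rho_i^{17/16}\le\tfrac12\exp(-\phi_{i+1}/4),$$
and (13) completes the induction.

The claim implies $\tau_{i+1}-\tau_i\ge\phi_i/16$. Hence the integral of $1/\phi$ over $[\tau_i,\tau_{i+1}]$ is at least $\log(17/16)$. On the other hand,
$$\int_{\tau_0}^{\tau_J}\frac{d\tau}{\phi(\tau)}\le\sum_{\tau'\in\Sigma}\int_{\tau_0}^{\tau_J}\frac{d\tau}{1+|\tau-\tau'|}\le2(d+2)\log(1+\tau_J-\tau_0).$$
By Lemma 4.1, $\tau_J-\tau_0\le\log(t_0/\nu)=O(L)$. Thus $J=O(N\log L)$. $\square$

### 4.3. Complexity of the algorithms

We first compare the two measures of the path introduced in subsection 3.1.

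**Lemma 4.8.** *We have $K\le T$ and $K=O(NS)$.*

**Proof.** Any function on two consecutive integers is affine, so $K\le T$.

Let $(x,s,\nu)$ lie in the $\gamma$-wide neighborhood, with head vector $z$. Apply (3) to this pair and the $\nu$-center. The right-hand side is at most $d\nu/\gamma$, so Lemma 2.1, used in both directions, gives
$$\|\log z-\log z(\nu)\|_\infty\le\log(2d/\gamma^2).\tag{14}$$

Take a polygonal path with $S$ segments, whose vertices have parameters $\nu_k$ and head vectors $z^k$. For $2\nu_{k+1}\le\nu\le\nu_k/2$, its head vector is $\lambda z^k+(1-\lambda)z^{k+1}$, where
$$\frac{\nu}{2\nu_k}\le\lambda=\frac{\nu-\nu_{k+1}}{\nu_k-\nu_{k+1}}\le\frac\nu{\nu_k}\le\frac12 .$$
Its $i$th entry is thus within a factor of two of $\max\{z_i^{k+1},\nu z_i^k/\nu_k\}$. The logarithm of this maximum is piecewise affine in $\ell=\log_2(1/\nu)$, with at most one kink. By (14), it is within $D$ of $\log z_i(\nu)$.

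There are at most $dS$ kinks and $S+1$ numbers $\log_2(1/\nu_k)$. Mark $0$, $T$, and every integer of $[0,T]$ within distance two of one of these points. Two consecutive marks are either adjacent, or they bound an interval on which the above approximation is valid and affine. There are $O(dS)$ marks. $\square$

We now return to general $\xi$ and state the main result. In counting operations, we give unit cost to real arithmetic, comparisons, square roots, $\exp$ and $\log$.

**Theorem 4.9.** *Let (P) and (D) satisfy (1), let $0<\epsilon<\Lambda$, and put $L=2+\log(N\Lambda/\epsilon)$. The following statements hold in exact arithmetic, with absolute constants.*

*(i) Algorithm 1 finds an $\epsilon$-solution after*
$$O\big(N^3\log L\,\log(NL)\big)$$
*iterations. In addition, it computes $O(N^2\log(NL))$ centerpoints of sets of at most $(NL)^{O(N)}$ points in $\mathbb R^{2N}$.*

*(ii) For $0<\gamma<1$, Algorithm 2 finds an $\epsilon$-solution after*
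$$O\big(N^2\log(2N/\gamma)\,K\log^2L\big)$$
*iterations, where $K=O(\min\{L,NS\})$. Its total number of operations is $O(n^3)$ times this bound.*

**Proof.** Both algorithms output the triple belonging to an acceptable point for $\nu=2^{-T}\le\epsilon/(2\Lambda)$. After multiplication by $\xi$, its residuals are $\nu r_p^0$ and $\nu r_d^0$. By Lemma 3.4, $x,s\in Q$ and $2\langle x,s\rangle\le4N\nu\xi^2\le\epsilon$. So the output is an $\epsilon$-solution.

(i) The initial grid has $(O(\sqrt dL))^d$ points, and one of them lies in $X_\nu$. By Lemma 4.4, that point is never deleted. Each cut deletes the points of a closed halfspace containing the centerpoint, and hence at least a fraction $1/(d+1)$ of the current set. The number of calls to Local is therefore at most
$$1+(d+1)\log|\Gamma|=O(N^2\log(NL)),$$
where $\Gamma$ is the initial grid. Lemma 4.7 gives the bound.

(ii) We first show that Search$(\ell,\hat w)$ succeeds whenever $\|\hat w-w(\ell)\|_\infty\le7D$. In that case, the box $X_\nu$ in the variables $\zeta$ lies in $[-R,R]^d$ and contains a ball of radius $R'$. All answers given to Vaidya's method are valid for this ball, so the method cannot run to its end. Whether it succeeds or fails, Search makes $O(ND)$ calls to Local, and hence $O(N^2D\log L)$ iterations.

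By Lemma 4.4, every stored $W_\ell$ is within $D$ of $w(\ell)$. By Lemma 3.1, the call in step 1 of a phase therefore succeeds.

Take a partition as in Definition 3.2, and consider a phase with $\ell_{k-1}\le\ell^-<\ell_k$. Suppose that a trial in step 2 has $\ell'\le\ell_k$. Then $W_{\ell^-}$ and $W_\ell$ are within $2D$ of the affine function belonging to $[\ell_{k-1},\ell_k]$. Since $\ell'-\ell\le\ell-\ell^-$, the extrapolated guess is within $6D$ of that function at $\ell'$. It is thus within $7D$ of $w(\ell')$, and the trial succeeds.

It follows that $\ell^+>\ell_k$ throughout the phase, which ends with $\ell=\ell^+-1\ge\ell_k$. Hence there are at most $K$ phases. Each trial either doubles $\ell-\ell^-$ or reduces $\ell^+-\ell$ to at most $\lceil(\ell^+-\ell)/2\rceil$. So a phase has $O(\log L)$ trials. Since $D=O(\log(2N/\gamma))$, the iteration bound follows, and Lemma 4.8 bounds $K$.

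Finally, $m,N\le n$, so an iteration costs $O(n^3)$ operations, including the work in $\mathbb R^d$ done by Local. Vaidya's method adds $O(N^4D)$ operations per call to Search, which is within the stated total. $\square$

The number $K$ can be much smaller than $S$.

**Example 4.10.** Let $Q_1\subset\mathbb R^3$ have angle $\pi/4$, let $Q_2=\mathbb R_+$, and write $x=(x_0,x_1,x_2;x_3)$. Consider
$$\min\{(x_0-x_1)/2:\ x_0+x_1=1,\ x_3-x_2=0,\ x\in Q\}.$$
Assumption (1) holds with $\xi=1$, $x^*=(\frac12,\frac12,0;0)$ and $s^*=(\frac12,-\frac12,0;0)$. Substitution shows that the $\nu$-center is given by
$$x_3=\sqrt\nu,\quad x_2=\sqrt\nu-\nu,\quad x_0+x_1=1,\quad x_0-x_1=\nu+x_2^2,\quad s=(x_0,-x_1,-x_2;x_3).$$
Two of its heads lie in $[\frac12,1]$ and two equal $\sqrt\nu$, so $K=1$.

By (14), along a polygonal path in the $\gamma$-wide neighborhood, $x_3$ is within a factor $C=8/\gamma^2$ of $\sqrt\nu$. At the point $\nu=\sqrt{\nu_k\nu_{k+1}}$ of a segment, linear interpolation gives $\sqrt\nu/C\le x_3\le2C\sqrt{\nu_{k+1}}$. Hence $\nu_k/\nu_{k+1}\le(2C^2)^4$. For fixed $\gamma$ we thus have $S=\Omega(L)$, whereas Algorithm 2 takes $O(\log^2L)$ iterations.

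## 5. Conclusion

Full NT steps from axial points reduce CO to a monotone equation in $2N$ unknowns. For any trial point in $Z_\nu$, $O(N\log L)$ iterations give either an approximate center or a cut. Under assumption (1), this yields a worst-case iteration bound that is polynomial in $N$ and $\log\log(\Lambda/\epsilon)$, provided that centerpoint computations are not counted. It also yields a method of polynomial cost whose iteration count exceeds the number of segments of the best polygonal path in the wide neighborhood by at most a factor $O(N^3\log(2N/\gamma)\log^2L)$. We have not optimized the constants or the powers of $N$. We do not know whether the worst-case bound can be attained with polynomial work between iterations.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2 (2018), 140–178.

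[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than simplex, *Proc. 63rd IEEE FOCS*, 2022.

[3] B. Alzalg, The Jordan algebraic structure of the circular cone, *Oper. Matrices*, 11 (2017), 1–21.

[4] A. Basu and T. Oertel, Centerpoints: A link between optimization and convex geometry, *SIAM J. Optim.*, 27 (2017), 866–889.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, *Proc. NeurIPS*, 2020.

[6] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. 56th ACM STOC*, 2024.

[7] L. Faybusovich, Euclidean Jordan algebras and interior-point algorithms, *Positivity*, 1 (1997), 331–357.

[8] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.*, 115 (1966), 271–310.

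[9] B. Kheirfam and G. Wang, An infeasible full NT-step interior point method for circular optimization, *Numer. Algebra Control Optim.*, 7 (2017), 171–184.

[10] Z.-Q. Luo, J. F. Sturm and S. Zhang, Conic convex programming and self-dual embedding, *Optim. Methods Softw.*, 14 (2000), 169–218.

[11] A. Mohammad-Nezhad and T. Terlaky, Quadratic convergence to the optimal solution of second-order conic optimization without strict complementarity, *Optim. Methods Softw.*, 34 (2019), 960–990.

[12] R. D. C. Monteiro and T. Tsuchiya, A new iteration-complexity bound for the MTY predictor-corrector algorithm, *SIAM J. Optim.*, 15 (2005), 319–347.

[13] A. Nemirovski, On self-concordant convex-concave functions, *Optim. Methods Softw.*, 11 (1999), 303–384.

[14] F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones, arXiv:2008.08047.

[15] R. Rado, A theorem on general measure, *J. London Math. Soc.*, 21 (1946), 291–300.

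[16] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM J. Comput.*, 21 (1992), 1008–1025.

[17] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, *SIAM J. Optim.*, 16 (2006), 1110–1136.

[18] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization, *SIAM J. Optim.*, 25 (2015), 102–114.

[19] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757, 2026.

[20] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Program.*, 73 (1996), 291–341.

[21] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.*, 74 (1996), 79–120.

[22] Y. Ye, A new complexity result on minimization of a quadratic function with a sphere constraint, in *Recent Advances in Global Optimization*, Princeton University Press, 1992.

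[23] M. Zangiabadi, G. Gu and C. Roos, A full Nesterov-Todd step infeasible interior-point method for second-order cone optimization, *J. Optim. Theory Appl.*, 158 (2013), 816–858.
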